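\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\medskip\noindent{\bf Proof.}}{\hfill$\Box$\medskip}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Kinf}{\mathrm{KL}_{\inf}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\policybox}[1]{\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}}

\begin{document}

\title{\bf Heavy-tailed bandits with empirical means alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When rewards have only moments of order $1+\epsilon$, the known bandit strategies with logarithmic regret abandon the empirical mean. We study strategies that see nothing but the current empirical mean and number of pulls of each arm. If such a strategy is monotone in the means, as the usual ones are, its regret is polynomial, and the best exponent for two arms is $1/(2+\epsilon)$. Without monotonicity, logarithmic regret is possible. With three or more arms one can even attain the leading constant that is optimal among all strategies, although this constant depends on the whole reward distributions. With two arms a short rule attains the optimal order, but we prove that no strategy based on empirical means attains the optimal constant.
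\end{abstract}

\section{Introduction}

We consider a stochastic bandit with $K$ arms and a known horizon $n$. Each pull of arm $i$ returns an independent reward with unknown distribution $\nu_i$ and mean $\mu_i$. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $T_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds. The regret is
\[
R_n=\sum_{i=1}^K\Delta_i\,\E\,T_i(n)~.
\]
Throughout, $\epsilon\in(0,1]$ is known, $p=1+\epsilon$, and every $\nu_i$ belongs to
\[
\cP=\Big\{\nu:\int|y|^{p}\,d\nu(y)\le1\Big\}~.
\]
Any other known bound on this moment reduces to $1$ by scaling.

\citet{BCL13} showed that regret of order $\sum_{i:\Delta_i>0}\Delta_i^{-1/\epsilon}\log n$ is achievable in this model, and that this order is optimal. Later, \citet{WS20} obtained the minimax rate and \citet{AJK21} the optimal leading constant. To describe the constant, let $\cP_x$ be the set of laws in $\cP$ with mean at least $x$, and put $\Kinf(\nu,x)=\inf_{\nu'\in\cP_x}\KL(\nu,\nu')$. A strategy is \emph{consistent} if $R_n=n^{o(1)}$ on every instance. By the argument of \citet{LR85} and \citet{BK96}, consistent strategies satisfy
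\begin{equation}\label{eq:BK}
\liminf_{n\to\infty}\frac{R_n}{\log n}\ \ge\ c^*:=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\Kinf(\nu_i,\mu^*)}~.
\end{equation}

All these strategies process the rewards before averaging them, or keep the whole empirical distribution. The reason is given in the appendix of \citet{BCL13}: after $s$ pulls the empirical mean can be off by a constant with probability of order $s^{-\epsilon}$, whereas logarithmic regret calls for exponentially small error probabilities. To our knowledge, the best regret obtained with plain empirical means on a fixed instance is of order $n^{1/(1+\epsilon)}$ \citep{LZ11,VLZ13}. It is also known that particular {\sc ucb} strategies can have polynomial regret when their reward model is misspecified \citep{FG21}.

This suggests that the empirical mean has to be replaced. In this paper we ask whether that is so. We allow any strategy whose decision is a function of the \emph{current} counts and empirical means. It never sees an individual reward and remembers no earlier value of a mean. We find that for $K\ge3$, on instances with a unique optimal arm, such a strategy can satisfy
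\[
\limsup_{n\to\infty}\frac{R_n}{\log n}\le c^*~,
\]
so that to first order it loses nothing. For $K=2$ we obtain the finite-time bound of \citet{BCL13} up to constants, but we also exhibit an instance on which every consistent strategy of this kind stays strictly above $c^*$. Finally, we identify what makes the familiar strategies fail. If a larger empirical mean never makes an arm less likely to be pulled, then the regret is at least $n^{1/(2+\epsilon)-o(1)}$, and this exponent is sharp.

The positive results hold because the counts are chosen adaptively, and so can be made to carry information that the sums have lost. The idea of using the choice of arm as memory goes back to \citet{Cov68}, in a different model in which the last few outcomes are visible.

We begin with a rule that makes two counts compute a truncated sum. We then derive the two upper bounds, followed by the two lower bounds.

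\section{Empirical-mean strategies}

Write $T_i$, $S_i$ and $\hmu_i=S_i/T_i$ for the current count, total reward and empirical mean of arm $i$, with $\hmu_i=0$ if $T_i=0$. An \emph{empirical-mean strategy} specifies, for each horizon $n$, a measurable map from the state $(T_i,\hmu_i)_{i\le K}$ to distributions over arms. In each round an arm is drawn from this distribution with fresh randomness. The state determines the sums $S_i$ and the time $\sum_iT_i$. Our constructions are deterministic, and our lower bounds allow randomization.

We use one standard estimate. Let $W_s$ be the sum of the first $s$ centered rewards of an arm. The inequalities of \citet{vBE65} and Doob give the first bound below, and a union bound over dyadic ranges of $s$ gives the second:
\begin{equation}\label{eq:max}
\E\max_{s\le N}|W_s|^p\le C_\epsilon N~,\qquad
\P\big(\exists s\ge N:|W_s|>\eta s\big)\le C_\epsilon N^{-\epsilon}\eta^{-p}~.
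\end{equation}

Our basic tool is the \emph{duel} between arms $i$ and $j$ at scale $\lambda\in(0,1/2]$. In each round of a duel, let $\varphi\in[-2,2)$ be given by
\[
\varphi\equiv\lambda(S_i-S_j)-(T_i-T_j)\pmod 4~,
\]
and pull $i$ if $\varphi\ge0$ and $j$ otherwise. The difference of the counts then follows the scaled difference of the sums, except that it sees a large jump only modulo $4$. This is the mechanism of phase-locked loops and of phase unwrapping \citep{Ito82}. Here it serves to truncate outliers.

\begin{proposition}\label{prop:duel}
Start a duel from any state, and let $d_t$ be the number of pulls of $i$ minus the number of pulls of $j$ in its first $t$ rounds. Let $\theta=1-\lambda(\mu_i+\mu_j)/2\in[1/2,3/2]$. For any $\ell>0$, with probability at least $1-2e^{-\ell}$, for all $t$,
\[
\Big|\theta d_t-\frac{\lambda t}{2}(\mu_i-\mu_j)\Big|\le7\lambda^pt+3\ell+4~.
\]
\end{proposition}

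\begin{proof}
Let $I_t$ and $X_t$ be the arm and the reward in round $t$ of the duel. Let $\sigma_t=1$ if $I_t=i$ and $\sigma_t=-1$ otherwise, and let $\varphi_t$ be the value of $\varphi$ after that round. The rule ensures that $\varphi_{t-1}-\sigma_t\in[-1,1)$, and we have
\[
\varphi_t\equiv\varphi_{t-1}-\sigma_t+\sigma_t\lambda X_t\pmod4~.
\]
Hence $Y_t=\varphi_t-\varphi_{t-1}+\sigma_t$ equals $\sigma_t\lambda X_t$ whenever $|\lambda X_t|\le1$, and $|Y_t|\le3$ always. Conditionally on the past,
\[
|\E Y_t-\lambda\sigma_t\mu_{I_t}|\le\E\big[(3+|\lambda X_t|)\mathbf 1_{|\lambda X_t|>1}\big]\le4\lambda^p~,\qquad \E Y_t^2\le9\lambda^p~.
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$, the two processes
\[
\exp\Big(\pm\frac13\sum_{s\le t}(Y_s-\lambda\sigma_s\mu_{I_s})-\frac73\lambda^pt\Big)
\]
are supermartingales. Each stays below $e^\ell$ forever with probability at least $1-e^{-\ell}$. The result now follows from the identities
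\[
\sum_{s\le t}Y_s=d_t+\varphi_t-\varphi_0~,\qquad
\sum_{s\le t}\sigma_s\mu_{I_s}=\frac t2(\mu_i-\mu_j)+\frac{d_t}2(\mu_i+\mu_j)~.
\]
\end{proof}

\subsection{Two arms: the optimal order}

The strategy of Figure~\ref{fig:two} runs duels at decreasing scales until one count is well ahead of the other. It is clearly an empirical-mean strategy.

\begin{figure}[ht]
\policybox{
{\bf Repeated duels:}

\medskip
Let $\ell=\lceil2\log n\rceil$. Time is cut into phases $r=1,2,\ldots$. Phase $r$ consists of $\lfloor2^{rp}\ell\rfloor$ duel rounds followed by $25\ell$ balancing rounds.

\medskip
If $|T_1-T_2|\ge25\ell$, pull the arm with the larger count. Otherwise, in a duel round of phase $r$, follow the duel between arms $1$ and $2$ at scale $2^{-r}$; in a balancing round, pull the arm with the smaller count (arm $1$ in a tie).}
\caption{An empirical-mean strategy for two arms.}\label{fig:two}
\end{figure}

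\begin{theorem}\label{th:two}
There is a numerical constant $C$ such that, for all $n\ge2$ and all $\nu_1,\nu_2\in\cP$ with $\Delta=|\mu_1-\mu_2|>0$, the strategy of Figure~\ref{fig:two} satisfies
\[
R_n\le C\Big(\frac{200}{\Delta}\Big)^{1/\epsilon}\log n+2\Delta~.
\]
\end{theorem}

\begin{proof}
Suppose that $\mu_1>\mu_2$; the other case is the same. Once $|T_1-T_2|\ge25\ell$, the strategy is committed to one arm. Until then, every duel starts with $|T_1-T_2|\le1$. With probability at least $1-2/n$ the conclusion of Proposition~\ref{prop:duel} holds in all duels, and its right-hand side is at most $12\ell$. The complementary event contributes at most $2\Delta$ to the regret.

On the good event $d_t\ge-24\ell$ in every duel, so the strategy never commits to arm $2$. If the duel of phase $r$ ends without commitment, then $d_t\le25\ell$ at its end, and therefore
\[
2^{-r}\lfloor2^{rp}\ell\rfloor\,\Delta/2\le\tfrac32\cdot25\ell+12\ell<50\ell~.
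\]
This forces $2^{r\epsilon}<200/\Delta$. So the strategy commits to arm $1$ no later than in the first phase $r$ with $2^{r\epsilon}\ge200/\Delta$. That phase ends by time $15\cdot2^{rp}\ell\le60\,\ell\,(200/\Delta)^{1+1/\epsilon}$.
\end{proof}

The dependence on $\Delta$ and $n$ is optimal by Theorem~2 of \citet{BCL13}.

\subsection{Three or more arms: the optimal constant}

To reach $c^*$, a strategy must extract from each reward of a suboptimal arm as much evidence as a likelihood ratio test does. We first guess the best arm and then verify the guess, a scheme used for instance by \citet{Kar16}. If the guess is right, pulls of that arm cost nothing, and we use the digits of its count to write down the rewards of the other arms.

The tests come from the following dual form of $\Kinf$. Explicit versions are due to \citet{HT10} for bounded rewards and to \citet{AJG20} under moment bounds.

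\begin{lemma}\label{lem:dual}
Let $\nu\in\cP$ have mean less than $x\le1$. Then $\Kinf(\nu,x)>0$. Moreover, for every $\kappa<\Kinf(\nu,x)$ and all sufficiently small $\eta>0$, there is a function $g$ of period $2/\eta$, with supremum norm and Lipschitz constant at most $\eta^{-1/2}$, such that
\[
\int g\,d\nu\ge\kappa\qquad\text{and}\qquad\int e^g\,d\nu'\le1\quad\text{for all }\nu'\in\cP_x~.
\]
\end{lemma}

\begin{proof}
The set $\cP_x$ is convex. It is weakly compact, since the moment bound gives tightness and uniform integrability. As $\KL$ is lower semicontinuous and $\nu\notin\cP_x$, the first claim follows.

By the Donsker--Varadhan formula, $\KL(\nu,\nu')$ is the supremum of $\int g\,d\nu+1-\int e^gd\nu'$ over bounded Lipschitz $g$. This expression is concave in $g$, affine in $\nu'$, and continuous in each. The minimax theorem of \citet{Sio58} thus gives a $g$ with $\int g\,d\nu+1-A>\kappa$, where $A=\max_{\nu'\in\cP_x}\int e^gd\nu'$. Since $\log A\le A-1$, the function $g-\log A$ satisfies both required inequalities, the first one strictly.

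Restrict this function to $[1-1/\eta,\,1/\eta-1]$ and extend it with period $2/\eta$, interpolating linearly across the gaps. The integrals change by $O(\eta)$, uniformly over $\cP$. Subtracting a constant of order $\eta$ finishes the proof.
\end{proof}

We now describe the strategy for large $n$. Set $L=\log n$ and
\begin{gather*}
\eta=1/\lceil\log L\rceil,\qquad B=2/\eta^2,\qquad m=\lceil\sqrt L\,\rceil,\qquad w=m+3,\\
N_1=w\lceil L^{0.4}\rceil,\qquad N_2=w\lceil L^2\rceil,\qquad\Lambda=2^{\lceil L^{2/3}\rceil},\qquad M=\Lambda^{1+2/\eta}~.
\end{gather*}
The strategy is given in Figure~\ref{fig:many}. It selects a \emph{leader} $h$, an integer $k$ and a level $x$, and it uses three subroutines.

\medskip\noindent\emph{Tournaments.} In a tournament of length $N$, one arm is the hub. Each other arm $j$ in turn duels the hub for $N$ rounds at scale $\eta$. The score of $j$ is twice the increase of $T_j$ since the start of the tournament, minus $N$. The hub scores $0$. The highest score wins, with ties going to the smaller index. Given the hub and the initial counts, the current duel and the scores are functions of the counts. Pulling the winner afterwards does not change the winner.

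\medskip\noindent\emph{Blocks.} Write $T_h-\Lambda^{k+1}/2$ in base $B$, as $K+1$ fields of $m+1$ digits each, most significant first. The first $K-1$ fields belong, in order, to the arms other than $h$. The next field only absorbs carries, and the last is a scratch field. A \emph{block} of arm $i$, recorded in a given field, consists of $w$ pulls of $i$, interleaved with pulls of $h$ as follows.
\begin{itemize}
\item After the first pull of $i$, pull $h$ as long as the scratch field is nonzero.
\item After pull number $r+1$ of $i$, for $r=1,\ldots,m+1$, pull $h$ as long as digit $r$ of the given field differs from $c_r=\lfloor S_i/\eta\rfloor\bmod B$.
\end{itemize}
The block ends with pull number $w$ of $i$. When we begin to write a digit, it and all less significant digits will be zero, so earlier digits are not disturbed. Modulo $2/\eta$, the number $\eta(c_{r+1}-c_r)$ is within $\eta$ of the reward of pull $r+2$. We call these $m$ rewards the \emph{sample} of the block, and we call $m^{-1}\sum_{r=1}^m g(\eta(c_{r+1}-c_r))$ the \emph{recorded average} of a function $g$.

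\medskip\noindent\emph{Tests.} Let $\cG$ be the set of functions $g$ of period $2/\eta$, with supremum norm and Lipschitz constant at most $\eta^{-1/2}$, such that $\int e^gd\nu'\le1$ for all $\nu'\in\cP_{x+2\eta}$. This set is compact and contains $0$. For $g\in\cG$, the recorded average is within $\sqrt\eta$ of the average of $g$ over the sample. Given a pilot block of arm $i$, let $g_i\in\cG$ maximize the recorded average, chosen by a fixed rule, and let $v_i$ be the maximum. Put
\[
\kappa_i=\max\{v_i-9\sqrt\eta,\ \eta\}~,\qquad J_i=\lceil L/(m\kappa_i)\rceil~.
\]
A later block of arm $i$ \emph{passes} if its recorded average of $g_i$ is at least $\kappa_i+\sqrt\eta$.

\begin{figure}[t]
\policybox{
{\bf Guess and verify:}
\begin{enumerate}
\item Run a tournament of length $N_1$ with hub $1$. Its winner is the leader $h$. The other arms are \emph{challengers}, and $a<b$ are the first two of them. Pull $h$ until $T_h=\Lambda$. Then raise the count of each challenger in turn to $KN_1$.
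\item Pull $h$ until $T_h=\Lambda^k$ for an integer $k$ such that $\hmu_h\le k\eta-1$ or $k=2/\eta$. Set $x=k\eta-1$.
\item Pull $a$ once, and then pull $h$ until $T_h=\Lambda^{k+1}/2$. If $|\hmu_h-x|>3\eta$ at any of these counts, endpoints included, pull $b$ at once and go to stage~6. Otherwise pull $a$ another $w-1$ times.
\item For each challenger in turn, run a pilot block, recorded in its own field.
\item For each challenger $i$ in turn, run $J_i$ blocks, recorded in the scratch field. Then pull $a,a,b$ and \emph{commit} to $h$, that is, pull it forever.

If a block does not pass, stop at its end. Let $i'$ be the arm that would have been pulled next. Pull the first of $a,b$ that differs from $i'$, then pull $i'$, and go to stage~6.
\item Pull $h$ until $T_h=M$. Raise the count of each challenger to $2hN_2$, first $b$ and then the others in order. Run a tournament of length $N_2$ with hub $h$, and commit to its winner.
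\end{enumerate}}
\caption{An empirical-mean strategy for $K\ge3$ arms.}\label{fig:many}
\end{figure}

\begin{theorem}\label{th:many}
Let $K\ge3$. For all large $n$, Figure~\ref{fig:many} defines an empirical-mean strategy. For all $\nu_1,\ldots,\nu_K\in\cP$ with a unique optimal arm, it satisfies
\[
\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\Kinf(\nu_i,\mu^*)}~.
\]
\end{theorem}

\begin{proof}
We first show that the next action is a function of the state. Then we bound the probability of a wrong commitment, and finally the cost of exploration.

\step{First step.}
There are at most $KL<B^{m+1}$ blocks, so the carry field never overflows. Also $B^{(K+1)(m+1)}<\Lambda$. Hence in stages 3--5, before commitment, $\Lambda^k\le T_h<\Lambda^{k+1}\le M$, and $T_h$ determines $k$, $x$ and, from stage 4 on, the fields. In stages 1--5 each challenger is pulled $O(L/\eta)$ times, which is less than $N_2$.

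If no count has reached $\Lambda$, we are in the first tournament or are pulling its winner, and the counts give the action. If two counts have reached $\Lambda$, we have committed to a challenger in stage 6. Since $K\ge3$, the smallest count then lies in $[2hN_2,(2h+1)N_2]$ and identifies $h$. The action is to pull the other arm with a large count.

In all other cases $h$ is the only arm with count at least $\Lambda$. If a challenger has count below $KN_1$, we are finishing stage 1. Otherwise, consider the residues modulo $w$ of the challengers' counts. In stages 2--5 at most one residue is nonzero, with two exceptions. On entering stage 6, two residues equal $1$ and the rest vanish. On committing in stage 5, the residues are $2$ at $a$, $1$ at $b$ and $0$ elsewhere. This leaves three cases.
\begin{itemize}
\item The residues have the latter pattern and $T_b<N_2$. This cannot happen in stage 6, where the residue of $a$ is $0$ or $1$ until $T_b$ reaches $2hN_2$. So we have committed to $h$.
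\item The first case fails, and either $T_h\ge M$ or at least two residues are nonzero. Then we are in stage 6, whose actions are determined by $h$ and the counts.
\item Otherwise we are in stages 2--5, before commitment. The order in which challengers are pulled when no check fails is fixed through stage 4, and afterwards it is determined by $x$ and the pilot fields. The total count of the challengers gives our position in this schedule. If their individual counts agree with the schedule, we know the stage, the block and the pull within the block, and the action depends only on $T_h$ and the current sums. If they disagree, we have just made the first of the two pulls that follow a failed block. The action is then $i'$, which we read from the schedule.
\end{itemize}
Thus the action is a function of the state on all reachable states. Elsewhere it may be defined arbitrarily.

\step{Second step.}
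Fix an instance with unique optimal arm $i^*$. Apply Proposition~\ref{prop:duel} with $\ell=\eta^2N$ to a tournament of length $N\in\{N_1,N_2\}$. With probability at least $1-2Ke^{-\eta^2N}$, every score divided by $\eta N/2$ is within $O(\eta^\epsilon)$ of the corresponding difference of means. For large $n$ the winner is then $i^*$. So $\P(h\ne i^*)\le\exp(-L^{0.8})$, and stage 6 commits to a wrong arm with probability at most $1/n$.

Consider now a wrong commitment in stage 5. Suppose first that $|\mu_h-x|>10\eta$ at the end of stage 2. If the check of stage 3 succeeds at counts $s$ and $2s$, then rewards $s+1,\ldots,2s$ of the leader have an average within $9\eta$ of $x$, and so more than $\eta$ away from $\mu_h$. Stage 3 contains $\log_2\Lambda-1$ disjoint ranges of this form, made of fresh rewards. By \eqref{eq:max}, it is completed with conditional probability at most
\[
\big(C_\epsilon\Lambda^{-\epsilon}\eta^{-p}\big)^{\log_2\Lambda-1}=\exp\big(-\Omega(L^{4/3})\big)\le1/n~.
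\]
Suppose instead that $|\mu_h-x|\le10\eta$ and $h\ne i^*$. For large $n$ we then have $\nu_{i^*}\in\cP_{x+2\eta}$, so $\int e^{g_{i^*}}d\nu_{i^*}\le1$. If all blocks of $i^*$ in stage 5 pass, the sum of $g_{i^*}$ over their samples is at least $mJ_{i^*}\kappa_{i^*}\ge L$. These samples are independent of everything up to the end of stage 4. By Markov's inequality, this has conditional probability at most $e^{-L}=1/n$.

Altogether, the rounds after commitment contribute $O(1)$ to the regret.

\step{Third step.}
Before commitment there are at most $2M$ rounds, of which $O(L^3)$ are pulls of challengers. Since $\log M=O(L^{2/3}\log L)$, the event $h\ne i^*$ contributes $o(1)$ to the regret of these rounds.

Cut the circle $\mathbb R/(2/\eta)\mathbb Z$ into $B$ cells of length $\eta$. Call a block \emph{typical} if the frequencies of its sample over these cells are within $\eta$, in $\ell_1$ norm, of their expectations. In a typical block of arm $i$, the recorded average of every $g\in\cG$ is within $4\sqrt\eta$ of $\int g\,d\nu_i$. By Hoeffding's inequality, a block is atypical with probability at most $2B\exp(-2m\eta^2/B^2)\le\exp(-L^{1/3})$.

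Let $E$ be the event that all blocks are typical and that the empirical mean of $i^*$ is within $\eta$ of $\mu^*$ at all counts from $\Lambda$ on. By \eqref{eq:max}, $\P(E^c)=o(L^{-3})$. So the event $E^c\cap\{h=i^*\}$ also contributes $o(1)$.

On $E\cap\{h=i^*\}$, stage 2 gives $|x-\mu^*|\le2\eta$. Hence stage 3 is completed, and $\cP_{x+2\eta}\subset\cP_{\mu^*}$. Fix a challenger $i$ and $0<\kappa<\Kinf(\nu_i,\mu^*)$. For large $n$, Lemma~\ref{lem:dual} gives $v_i\ge\kappa-4\sqrt\eta$, and so $\kappa_i=v_i-9\sqrt\eta\ge\kappa-13\sqrt\eta$. In every later block of $i$, the recorded average of $g_i$ is at least $v_i-8\sqrt\eta$, so the block passes. The strategy therefore commits in stage 5, with
\[
T_i\le KN_1+w(J_i+2)+2\le(1+o(1))\,L/\kappa~.
\]
Letting $\kappa$ increase to $\Kinf(\nu_i,\mu^*)$ concludes the proof.
\end{proof}

\subsection{Two arms: the optimal constant is unattainable}

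In Figure~\ref{fig:many}, passing and failing histories part ways by pulling different challengers. With two arms this is impossible. The counts then move in a plane, and two histories that have reached the same sum cannot cross if they go on to receive the same rewards. We now show that this has a cost for every empirical-mean strategy.

\begin{theorem}\label{th:gap}
There are $\gamma>0$ and $\nu_1,\nu_2\in\cP$ with $0<c^*<\infty$ such that, on this instance, every consistent empirical-mean strategy satisfies
\[
\liminf_{n\to\infty}\frac{R_n}{\log n}\ge(1+\gamma)\,c^*~.
\]
\end{theorem}

\begin{proof}
We modify the rewards of the suboptimal arm, two at a time. The modified rewards will be statistically closer to those of an optimal arm, and yet the strategy will be at least as likely to abandon the arm.

\step{First step.}
We construct the instance. Let $\psi(y)=|y/2|^p-py/2+p-1$. This function is nonnegative and vanishes only at $y=2$. Its logarithm is analytic on $(0,2)$ and is not affine, so it is strictly convex or strictly concave on some subinterval of $(0,1)$. Choose equally spaced points $y_0<y_1<y_2<y_3$ in that subinterval.

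Let $\nu'$ be the mixture of $\delta_2$ and the uniform law on these four points whose $p$-th moment equals $1$. Call its mean $\mu^*$, and note that $\mu^*<1$. Let $r=\psi/\int\psi\,d\nu'$, and define
\[
\nu_1=\delta_{\mu^*}~,\qquad d\nu_2=r\,d\nu'~,\qquad\kappa=\KL(\nu_2,\nu')\in(0,\infty)~.
\]
The support of $\nu_2$ is $\{y_0,\ldots,y_3\}$, so $\nu_2\in\cP$. By the form of $\psi$, every $\xi\in\cP_{\mu^*}$ has $\int r\,d\xi\le\int r\,d\nu'=1$. Jensen's inequality then gives
\[
\KL(\nu_2,\xi)\ge\int\log r\,d\nu_2-\log\int r\,d\xi\ge\kappa~.
\]
Hence $\Kinf(\nu_2,\mu^*)=\kappa$, and in particular $\mu_2<\mu^*$.

\step{Second step.}
For $\sigma\in\{2y_1,2y_2\}$, the pairs $(y_1,\sigma-y_1)$ and $(y_2,\sigma-y_2)$ have the same sum and lie in the support of $\nu_2^{\otimes2}$. With $g=\log r$, their log-likelihood ratios differ by
\[
G(\sigma)=g(y_1)+g(\sigma-y_1)-g(y_2)-g(\sigma-y_2)~.
\]
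By the choice of the four points, $G(2y_1)=2g(y_1)-g(y_0)-g(y_2)$ and $G(2y_2)=g(y_1)+g(y_3)-2g(y_2)$ are nonzero and have opposite signs.

Obtain $q_1$ from $\nu_2^{\otimes2}$ by moving a small mass $\rho$ from $(y_2,\sigma-y_2)$ to $(y_1,\sigma-y_1)$, for the $\sigma$ with $G(\sigma)<0$. Obtain $q_2$ by moving mass $\rho$ in the opposite direction, for the other $\sigma$. In both cases
\[
\KL(q_j,\nu'^{\otimes2})=2\kappa-\rho\,|G(\sigma)|+O(\rho^2)~.
\]
Fix $\rho$ so that both divergences are below $2\kappa$. Let $\nu''=(1-\beta)\nu'+\beta\delta_1$, which lies in $\cP$ and has mean above $\mu^*$. For $\beta>0$ small enough, there is $\kappa'<\kappa$ with
\begin{equation}\label{eq:pairs}
\KL(q_j,\nu''^{\otimes2})<2\kappa'~,\qquad j=1,2~.
\end{equation}

\step{Third step.}
Each pair of counts is visited at most once. We may therefore draw the randomization of the strategy in advance, as one independent uniform variable for each pair. Condition on these variables.

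Let $X_1,X_2,\ldots$ be the rewards of arm 2, and let $\Sigma_s=X_1+\cdots+X_s$. Let $u_s$ be the count of arm 1 when arm 2 is pulled for the $(s+1)$-th time, with $u_s=\infty$ if this does not happen within $n$ rounds. Since arm 1 is deterministic,
\[
u_s=F_{s,\Sigma_s}(u_{s-1})~.
\]
Here $F_{s,\Sigma}(u)$ is the least $u'\ge u$ with $u'+s<n$ such that the strategy pulls arm 2 when $T_1=u'$, $T_2=s$ and $S_2=\Sigma$, and it is $\infty$ if there is none. Whatever the strategy, \emph{each map $F_{s,\Sigma}$ is nondecreasing}.

Let $N$ be even and let $A=\{T_2(n)\le N\}=\{u_N=\infty\}$. Let $V_s(\Sigma,u)$ be the probability that $u_N=\infty$ when the recursion starts from $\Sigma_s=\Sigma$ and $u_s=u$, and the later rewards are i.i.d.\ with law $\nu_2$. Then $V_s$ is nondecreasing in $u$.

Define a new law $Q$ for $X_1,\ldots,X_N$ as follows. At each even $s<N$, choose $j\in\{1,2\}$ to maximize $F_{s+1,\Sigma_s+y_j}(u_s)$, and draw $(X_{s+1},X_{s+2})$ from $q_j$. The mass that distinguishes $q_j$ from $\nu_2^{\otimes2}$ is moved between two pairs with the same $\Sigma_{s+2}$. The move does not decrease $u_{s+1}$, and hence it does not decrease $u_{s+2}$. So $V_s(\Sigma_s,u_s)$ is a $Q$-submartingale along even $s$. Averaging over the randomization, we get
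\[
\P(A)\le Q(A)~,
\]
where $\P$ refers to the instance $(\nu_1,\nu_2)$.

\step{Fourth step.}
Choose $\gamma>0$ with $(1+\gamma)\kappa'<\kappa$, and take even $N\sim(1+\gamma)(\log n)/\kappa$. Let $\P''$ refer to the instance $(\nu_1,\nu'')$. There arm 2 is optimal, so consistency gives $\P''(A)\le n^{-1+o(1)}$.

Under $Q$, the variable $\log(dQ/d\P'')$ is a sum of $N/2$ bounded terms whose conditional means are the divergences in \eqref{eq:pairs}. By Azuma's inequality it exceeds $N\kappa'$ with probability $o(1)$. Therefore
\[
\P(A)\le Q(A)\le e^{N\kappa'}\P''(A)+o(1)=o(1)~.
\]
Thus $\E\,T_2(n)\ge(1-o(1))N$, as claimed.
\end{proof}

\subsection{Monotone strategies}

Call a two-armed empirical-mean strategy \emph{monotone} if the probability of pulling arm $i$ is nondecreasing in $\hmu_i$ when the counts and the other mean are fixed. Examples are {\sc ucb} with any bonus that depends on the counts, Gaussian Thompson sampling, Boltzmann exploration, and greedy play with forced exploration.

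Call a monotone strategy \emph{optimistic} if this probability is also nonincreasing in $T_i$ when $T_1+T_2$ and the means are fixed. This covers index strategies whose index increases with the mean and decreases with the count.

\begin{theorem}\label{th:mono}
There are $c>0$ and two fixed two-armed instances, with laws in $\cP$ and gaps at least $1/4$, such that the following holds for all large $n$. On one of the two instances, any monotone strategy has
\[
R_n\ge c\,(n/\log^2n)^{1/(2+\epsilon)}~,
\]
and on one of them any optimistic strategy has
\[
R_n\ge c\,(n/\log^2n)^{1/(1+\epsilon)}~.
\]
\end{theorem}

\begin{proof}
In both instances arm 2 always pays $0$. In the first, arm 1 always pays $-1/4$. In the second, it pays $-2^k$ with probability $2^{-kp}/(16k^2)$ for each $k\ge1$, and $1/2$ otherwise. This law is in $\cP$ and has mean at least $1/4$.

Run the strategy on both instances with the same uniform variables $U_t$, pulling arm 1 in round $t$ when $U_t$ is below the prescribed probability. Let $R$ be the larger of the two regrets and let $N=\lfloor8R\rfloor+1$. We may assume that $N\le n/4$. By Markov's inequality, with probability at least $1/2$ the first run pulls arm 1 at most $N$ times. We work on this event, which depends only on the $U_t$.

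Suppose that in the second run the first reward of arm 1 is at most $-2N$. This has probability at least $c'N^{-p}/\log^2n$. Then $\hmu_1\le-1/2$ whenever $1\le T_1\le2N$. So, whenever the two runs have equal counts, monotonicity implies that the second pulls arm 1 only if the first does. The count of arm 1 in the second run thus never overtakes that in the first, and it ends at most at $N$. It follows that $R\ge c''nN^{-p}/\log^2n$, which gives the first bound.

For an optimistic strategy, suppose only that one of the first $N$ rewards of arm 1 is at most $-2N$. This has probability at least $c'N^{-\epsilon}/\log^2n$. Then $\hmu_1\le-1/2$ whenever $N\le T_1\le2N$. In that range the second run has a smaller $\hmu_1$ than the first and a count at least as large, so it pulls arm 1 only in rounds in which the first run does. There are at most $N$ such rounds, so $T_1(n)\le2N$. Hence $R\ge c''nN^{-\epsilon}/\log^2n$, which gives the second bound.
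\end{proof}

Both exponents are sharp. The strategy that pulls each arm $\lceil n^{1/(1+\epsilon)}\rceil$ times, arm 1 first, and then plays greedily is optimistic. By \eqref{eq:max} its regret is $O(n^{1/(1+\epsilon)})$, the rate of \citet{LZ11}. Appendix~\ref{app:mono} gives a monotone strategy with exponent $1/(2+\epsilon)$.

\section{Discussion and conclusions}

The poor concentration of the empirical mean rules out logarithmic regret for monotone strategies, but not for all strategies that store only counts and sums. A duel needs the same memory as the basic {\sc ucb} algorithm and constant time per round. It does not exploit the precision of real numbers, since it reads only two binary digits of $\lfloor\lambda(S_i-S_j)\rfloor$. The strategy of Theorem~\ref{th:many}, in contrast, is an asymptotic construction and is not meant for practical use. It shows that the state of {\sc ucb} is sufficient to first order once there are three arms, and Theorem~\ref{th:gap} shows that three cannot be replaced by two.

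Several questions remain. We have not determined the best constant for two arms. Our strategies use the horizon and a bound on a raw moment. Restarting does not directly remove the need for the horizon, because counts cannot be reset. It would also be interesting to have a finite-time bound like that of Theorem~\ref{th:two} for every $K$.

\appendix
\section{A monotone strategy with the optimal exponent}\label{app:mono}

Call the rounds $2^j$, $j\ge3$, \emph{checkpoints}, and assign all other rounds alternately to the two arms. The score of an arm is its count minus the number of past rounds assigned to it. Let $k=\lceil(\log_2n)/(2+\epsilon)\rceil$. If an arm has score at least $k$, pull it. Otherwise pull the assigned arm or, at a checkpoint, the arm with the larger empirical mean (arm 1 in a tie). This is a monotone empirical-mean strategy, and it commits to the first arm that wins $k$ checkpoints.

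\begin{proposition}
For all fixed $\nu_1,\nu_2\in\cP$, this strategy satisfies $R_n\le n^{1/(2+\epsilon)+o(1)}$.
\end{proposition}

\begin{proof}
Let $\Delta>0$ be the gap. Fix $1<p'<p$ and $\theta\in(p'/p,1)$. The constants $c,C$ below may depend on $\Delta,\epsilon,p',\theta$. Let $W$ be the number of checkpoints won by the suboptimal arm before commitment.

Split the rewards of each arm into groups with indices in $(2^{a-1},2^a]$, for $a\ge0$. Let $Z_a$ be the sum, over the two arms, of the largest absolute centered partial sum within group $a$. The $Z_a$ are independent, and $\E Z_a^p\le C2^a$ by \eqref{eq:max}.

At a checkpoint $2^j$ before commitment, each arm has been pulled between $2^{j-2}$ and $2^j$ times. If the suboptimal arm wins, then $\sum_{a\le j}Z_a\ge\Delta2^{j-3}$. Since $\theta<1$, it follows that $Z_a\ge c\,2^{a+\theta(j-a)}$ for some $a\le j$. Let $r_a$ be the number of $j\ge a$ for which this last inequality holds. Then $W\le\sum_ar_a$, the $r_a$ are independent, and by Markov's inequality
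\[
\P(r_a\ge r)\le C\,2^{-\epsilon a}\,2^{-p\theta r}~,\qquad r\ge1~.
\]
As $p\theta>p'$, we obtain $\E\,2^{p'W}\le\prod_{a\ge0}(1+C2^{-\epsilon a})$, which is finite and does not depend on $n$.

The strategy commits by round $2^{k+W+2}$, and it commits to the wrong arm only if $W\ge k$. Hence $R_n\le C(2^k+n2^{-p'k})$. Letting $p'$ increase to $p$ concludes the proof.
\end{proof}

\end{document}
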